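# RESIDUAL ANALYSIS GROWS NEARLY OPTIMAL REGRESSION TREES FOR CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A piecewise-linear regression tree is proposed whose oblique splits are read from the residuals of linear fits, without search, look-ahead or pruning. We study it when the regression function is bounded and convex on a cube of any fixed dimension, the regressors have a continuous positive density, and the errors have exponential tails. With high probability it is nearly optimal for each such function individually, in two senses. First, its integrated squared error plus a penalty for size is within a factor $O(n^\delta)$, for every $\delta>0$, of the best value attainable with linear pieces on simplices. It therefore competes with all oblique trees of polylogarithmic depth. Second, at all interior points simultaneously, its errors for the function and the gradient are within a factor $O(\sqrt{\log n})$ of a two-point lower bound that applies to every estimator under normal errors. The error bounds also hold after the pieces are smoothed by weighted averaging. The tree is computed in $O(n^{1+\delta})$ operations.

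*Key words and phrases:* Convex regression, local minimax risk, Macbeath region, oblique split, oracle inequality, principal Hessian direction, recursive partitioning.

## 1. Introduction

Suppose that we observe $n$ independent copies of a pair $(X,Y)$, where $X$ lies in $\Omega=[0,1]^K$ and $Y=g(X)+\epsilon$. A regression tree estimates $g$ by cutting $\Omega$ into cells and fitting a simple model to each. A good tree is both accurate and small. Since the best tree is costly to find, trees are usually grown one split at a time.

CART (Breiman, Friedman, Olshen and Stone (1984)) chooses each split by exhaustive search. The SUPPORT method of Chaudhuri, Huang, Loh and Yao (1994) takes a cheaper route. It fits a linear model, compares the cases with positive and negative residuals, and cuts near the middle of the coordinate along which the two groups differ most. Its authors proved uniform consistency of piecewise-polynomial fits and their derivatives, under conditions on the cells that they did not verify for the algorithm. This leaves a basic question open. Can residuals alone lead to a tree that is about as small and as accurate as one found by unlimited search?

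Later work gives partial answers. Oracle inequalities over rectangular partitions are available through dynamic programming (Donoho (1997), Chatterjee and Goswami (2021)). Cattaneo, Chandak and Klusowski (2024) obtain rates for greedy oblique trees on sums of ridge functions. The pointwise behavior of CART can be very poor (Cattaneo, Klusowski and Tian (2022)) and depends on the stopping rule (Xu, Cai and Tan (2026)). The closest result on greedy partitions is that of Mirebeau and Cohen (2012). They show that greedy bisection of triangles is asymptotically optimal for strictly convex $C^2$ functions of two variables observed without noise.

Convexity is also the case that motivates the variance test in SUPPORT. For bounded convex $g$ on a cube, the minimax integrated squared error is of order $n^{-4/(K+4)}$ (Han and Wellner (2016)). Least squares misses this rate when $K\ge5$ (Kur, Gao, Guntuboyina and Sen (2024)). Hannah and Dunson (2013) gave a consistent partitioning method. Kur and Putterman (2022) attained the rate up to logarithms, and a nearly parametric rate for piecewise-linear $g$, by fitting on $n^{O(K)}$ simplices.

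This paper answers the question affirmatively for bounded convex functions, using a modification of SUPPORT. We compare the method with two benchmarks. The first is the best cost-complexity at a price $\lambda$ per piece,

$$R(g,\lambda)=\inf\sum_{S}\{\Delta(S)+\lambda\},\qquad \Delta(S)=\min_{L\text{ affine}}\int_S(g-L)^2, \tag{1}$$

where the infimum is over all finite families of simplices with union $\Omega$. The simplices need not come from a tree. A polytope with $F$ facets can be divided into at most $F^K$ simplices. So, up to logarithmic factors, (1) is at most the cost-complexity of any oblique piecewise-linear tree of polylogarithmic depth.

The second benchmark is pointwise. For $x$ in the interior of $\Omega$ and $u>0$, let

$$M(x,u)=\{v:\ x\pm v\in\Omega,\ \ g(x+v)+g(x-v)-2g(x)\le u\}. \tag{2}$$

This symmetric convex set consists of the displacements over which $g$ is linear to within $u$. It is a functional form of the region of Macbeath (1952). Writing $|\cdot|$ for volume, define $r(x,\lambda)$ as the solution $u$ of

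$$u^2|M(x,u)|=\lambda. \tag{3}$$

Under the conditions of Section 5, the cost-complexity of our tree is $O(n^\delta)R(g,\lambda)$ and its error is $O(r(x,\lambda))$ at every $x$. Here $\lambda$ may be taken of order $\log n/n$. We also show that $r(x,1/n)$ is a local minimax lower bound, in the sense introduced for one regressor by Cai and Low (2015).

The method departs from SUPPORT in three main ways.

1. The two groups of residuals are compared in all directions. The statistic is the residual-based principal Hessian matrix of Li (1992), which Li, Lue and Chen (2000) used to grow trees.
2. Each cell carries a window, which determines the data used for it. SUPPORT enlarges cells only for smoothing. Related ways of shrinking windows appear in Hristache, Juditsky, Polzehl and Spokoiny (2001) and Lafferty and Wasserman (2008).
3. Growth is stopped by a threshold instead of cross-validation.

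Sections 2 and 3 describe the estimates. Section 4 evaluates the benchmarks in examples, Section 5 states the theorems, and Section 6 discusses their limits. Proofs are in the Appendix.

## 2. The Partitioning Algorithm

### 2.1. Motivation

Let $e_i$ be the residuals from a linear fit to $N$ cases with standardized regressors $z_i$, and give case $i$ the weight $|e_i|$. By the normal equations, the positive and negative groups have equal total weights and equal weighted means. The difference of their weighted variances in a direction $\theta$ is therefore a positive multiple of $\theta^TD\theta$, where

$$D=N^{-1}\sum_i e_iz_iz_i^T. \tag{4}$$

We use the trace of $D$ to decide whether to continue, and its leading eigenvector to choose a direction.

Oblique cuts produce slivers. A sliver contains few cases, even when $g$ is linear on a much larger set around it. The window protects against this, because it is narrowed only in directions where the residuals have shown curvature. A cell is cut only when it no longer fits its window.

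### 2.2. Details

There are two tuning parameters, $\lambda$ and $\kappa$, both in $(0,1]$. A node consists of a polytope $t$, its *cell*, and a symmetric polytope $P_t\supset t-t$, its *window*.

Divide each axis at the points $(1+e^{-j\kappa})^{-1}$ for integers $|j|\le\lceil\kappa^{-1}\log n\rceil$. This gives $O(\log^Kn)$ boxes, which we call *roots*. A root has window $P_t=t-t$.

For any node, let $x_t$ be the centroid of $t$. Let $E_t$ be a centered ellipsoid with

$$4P_t\subset E_t\subset 4KP_t.$$

A multiple of the inertia ellipsoid of $P_t$ has this property (Kannan, Lovász and Simonovits (1995)). Write $E_t$ as the image of the unit ball under a matrix $A_t$, and put $z=A_t^{-1}(x-x_t)$. Each node is processed as follows.

1. *Minimum size.* If $|P_t|\le\lambda$, the node is terminal and $\hat g_t=0$.
2. *Fitting.* Otherwise, fit an affine function $\hat g_t$ by least squares to the cases in $x_t+E_t$, and compute $D_t$ from (4). If the fit is not unique, stop with $\hat g_t=0$.
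3. *Stopping.* Put $w_t=(\lambda/|P_t|)^{1/2}$. If $\operatorname{tr}D_t\le w_t$, the node is terminal.
4. *Narrowing.* Otherwise the node is *refined*. Let $\theta$ be a unit eigenvector for the largest eigenvalue of $D_t$. Let $\ell_t(v)$ be the positive multiple of $\theta^TA_t^{-1}v$ whose maximum on $P_t$ is 1. The new window is $P'=P_t\cap\{|\ell_t|\le1/2\}$.
5. *Splitting.* If the range of $\ell_t$ on $t$ has length greater than $1/2$, cut $t$ at the midpoint of that range and give both children the window $P'$. Otherwise there is one child, with cell $t$ and window $P'$.

These steps preserve $t-t\subset P_t$, so $t\subset x_t+E_t/4$. The part removed in Step 4 contains half-scale copies of both halves of $P_t$. Hence $|P'|\le(1-2^{-K})|P_t|$, and the depth below a root is $O(1+\log(1/\lambda))$.

Let $|T|$ be the total number of nodes. The unsmoothed estimates $\hat g$ and $\widehat{\nabla g}$ equal $\hat g_t$ and $\nabla\hat g_t$ on each terminal cell $t$, with ties on boundaries broken arbitrarily.

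## 3. The Smoothed Estimates

The pieces are joined by weighted averaging, as in Chaudhuri et al. (1994). For a terminal node, put

$$\psi_t(x)=\exp\{-1/(1-9|z|^2)\}\,I(|z|<1/3),\qquad W_t=\psi_t\Big/\sum_s\psi_s .$$

The denominator is positive on $\Omega$ because $\psi_t>0$ on $t$. The smoothed estimates of $g$ and its gradient are

$$\sum_tW_t\hat g_t\qquad\text{and}\qquad\sum_tW_t\nabla\hat g_t .$$

Both are infinitely differentiable. Note that the second is an average of slopes and not the gradient of the first.

## 4. Examples

In this section $\lambda$ is of order $\log n/n$. Pointwise statements refer to a fixed compact subset of the interior of $\Omega$. Constants may depend on that set and on the function.

### 4.1. Hidden low dimension

Let $g(x)=G(Bx)$, where $B$ is an unknown $s\times K$ matrix with orthonormal rows and $G$ is convex with a Lipschitz gradient. Then $M(x,u)$ contains $\{|Bv|\le c\sqrt u,\ |v|\le c\}$, so $r(x,\lambda)\le C\lambda^{2/(s+4)}$. Theorem 1 gives the uniform rate $\lambda^{2/(s+4)}$ for $g$ and $\lambda^{1/(s+4)}$ for its gradient. These are the optimal rates for $s$ regressors (Stone (1982)). Slicing $\Omega$ by a grid in $Bx$ shows that $R\le C\lambda^{4/(s+4)}$, so the tree has $O(n^{s/(s+4)+\delta})$ nodes.

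The flat directions may vary with $x$. If a smooth convex $g$ is homogeneous of degree one, then $M(x,u)$ contains a radial segment of fixed length. The same uniform rates then hold with $s=K-1$.

### 4.2. An oblique kink

Let $g=|L|$ with $L(x)=\sum_kx_k-K/2$. Then $r(x,\lambda)$ is of order $\lambda^{1/3}$ on the kink and $\lambda^{1/2}$ at a fixed point off it. Also $R\le C\lambda$, so the tree has $O(n^\delta)$ nodes.

Axis-parallel boxes cannot match this when $K\ge2$. Put $\rho=\lambda^{1/(K+2)}$, and for a box $S$ let $S'=S\cap\{|L|\le\rho\}$. If $L$ fails to reach one of $\pm\rho$ on $S$, then $S'$ lies in a corner cube of side $2\rho$, and $\lambda\ge c\rho^2|S'|$. Otherwise $\Delta(S')\ge c\rho^2|S'|$. Indeed, after affine normalization the pairs $(S',L/\rho)$ lie in a compact family on which the error is continuous and positive. Summing over $S$ shows that every cover by boxes costs at least $c\lambda^{3/(K+2)}$.

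### 4.3. Smooth functions that are not convex

Suppose that $\nabla g$ has a known Lipschitz constant $2b$. We may apply the method to $Y+b|X|^2$ and subtract $b|x|^2$ from the result. This gives the rates of Section 4.1 with $s=K$. Optimality for the individual function is not claimed in this case.

## 5. Main Results

We assume the following conditions. A concave function is handled by changing the sign of $Y$.

**Condition (a):** $X$ has a continuous and strictly positive density $p$ on $\Omega$.

**Condition (b):** $E(\epsilon\mid X)=0$ and $E(e^{|\epsilon|/\sigma}\mid X)\le2$ for some $\sigma>0$.

**Condition (c):** $g$ is continuous and convex on $\Omega$, and $|g|\le\Gamma$.

We write $\nabla g(x)$ for any subgradient, and $\|v\|_B$ for the norm whose unit ball is $B$.

**Theorem 1.** *Assume Conditions* (a)–(c). *There are positive $a_0$ and $\kappa_0$, depending only on $K,p,\sigma,\Gamma$, with the following property. Fix $\kappa\le\kappa_0$, and let $n\ge2$ and $a_0\log n/n\le\lambda\le1$. With probability at least $1-1/n$,*

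$$|\hat g(x)-g(x)|+\sup_{v\in M(x,r(x,\lambda))}\big|v^T\{\widehat{\nabla g}(x)-\nabla g(x)\}\big|\le C\min\{r(x,\lambda),1\}$$

*for all interior points $x$. The same holds for the smoothed estimates. The constant $C$ depends only on $K,p,\sigma,\Gamma,\kappa$.*

**Theorem 2.** *Under the same assumptions, and on the same event, the smoothed and unsmoothed estimates satisfy*

$$\int_\Omega(\hat g-g)^2\le C\min\{(\log n)^KR(g,\lambda),\ \lambda^{4/(K+4)}\}.$$

*For every $\delta>0$,*

$$\lambda|T|\le C_\delta\,n^\delta\min\{R(g,\lambda),\ \lambda^{4/(K+4)}\},$$

*and the tree can be built in $C_\delta n^{1+\delta}$ operations. Here $C_\delta$ depends only on $\delta,K,p,\sigma,\Gamma,\kappa$. Real arithmetic and $K\times K$ eigendecompositions are counted at unit cost.*

In particular, a single greedy tree attains the minimax rate up to a logarithmic factor, in every fixed dimension and in almost linear time. The next theorem shows that the bound in Theorem 1 is nearly the best possible at each function and point.

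**Theorem 3.** *Let $g$ be continuous and convex, let $x$ be interior, and let $\lambda>0$ and $v\ne0$. Put $r=r(x,\lambda)$. There is a convex $g_1$, affine near $x$, such that $g\le g_1\le g+Cr$, $\int(g_1-g)^2\le\lambda$, and*

$$g_1(x)-g(x)\ge cr,\qquad |v^T\{\nabla g_1(x)-\nabla g(x)\}|\ge cr\|v\|_{M(x,r)} .$$

*The positive constants $c$ and $C$ depend only on $K$.*

To interpret this, take $\lambda=1/n$, and assume Condition (a) and independent normal errors of fixed variance. The sample distributions under $g$ and $g_1$ then have bounded Kullback–Leibler divergence. By the two-point bound (Tsybakov (2009, Theorem 2.2)), under one of these two functions any estimator errs by at least half the stated separation, with probability bounded away from zero.

Moreover, $r(x,\lambda)\le r(x,b\lambda)\le\sqrt b\,r(x,\lambda)$ for $b\ge1$. So with $\lambda=a_0\log n/n$, the bounds of Theorem 1 exceed this lower bound by a factor of at most $O(\sqrt{\log n})$.

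## 6. Concluding Remarks

1. Two facts drive the results. The residuals narrow a window only in directions where it is wide relative to the set (2), so the windows follow these unknown sets (Lemma 4). Middle cuts in such directions create only subexponentially many fragments near any point, however the sets rotate between scales (Lemma 5). Arya, da Fonseca and Mount (2017) built search structures from overlapping Macbeath regions of a known body. Lemma 5 is what permits a partition tree here.
2. The theorems concern the algorithm of Section 2. They do not settle the behavior of the cross-validatory stopping rule in SUPPORT. Section 4.2 shows that no method restricted to axis-parallel splits can satisfy Theorem 2.
3. The dimension is fixed and the constants may grow rapidly with it. The constant $C_\delta$ comes from a compactness argument. We do not know whether $n^\delta$ can be replaced by a power of $\log n$, and we make no claim about performance in small samples.

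## Appendix: Proofs

Positive constants $c,C$ may change from line to line. They never depend on $g$, $n$ or $\lambda$. For numbers, $a\asymp b$ means $ca\le b\le Ca$. For symmetric sets it means the corresponding inclusions. We abbreviate $r(x,\lambda)$ to $r(x)$.

### A.1. The sets $M(x,u)$

The second difference in (2) is convex in $v$ and vanishes at $0$. Hence

$$M(x,u)\subset M(x,bu)\subset bM(x,u),\qquad b\ge1. \tag{5}$$

Replacing $u$ by $bu$ thus multiplies $u^2|M(x,u)|$ by a factor between $b^2$ and $b^{K+2}$. So (3) has a unique solution. Also, $u^2|M(x,u)|\ge c\lambda$ implies $u\ge c'r(x)$, and likewise with the inequalities reversed.

The next lemma is a form of a standard property of Macbeath regions (Ewald, Larman and Rogers (1970)).

**Lemma 1.** *If $y\in x+\frac23M(x,u)$, then $\frac16M(x,u)\subset M(y,u)\subset5M(x,u)$.*

*Proof.* Subtract a supporting affine function at $x$. Then $g\ge0$, $g(x)=0$, and $g\le u$ on $x+M(x,u)$. If $v\in\frac13M(x,u)$, both points $y\pm v$ lie in this set, so $v\in M(y,2u)$.

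Conversely, let $v\in M(y,u)$. Then $g(y+v)+g(y-v)\le3u$. The point $x\pm v/2$ is the midpoint of $y\pm v$ and $2x-y$, and $g(2x-y)\le u$. Hence $v/2\in M(x,5u/2)$. Both inclusions now follow from (5). ∎

### A.2. The residual matrix

A root touching the boundary of $\Omega$ has $|P_t|\le2^K/n\le\lambda$ and is terminal. Call all other nodes *inner*.

A grid interval $I$ not containing 0 or 1 satisfies $|I|\asymp\kappa\min(x,1-x)$ for $x\in I$, with absolute constants. So for small $\kappa$ and every inner node, $x_t+(K+1)E_t$ lies in the interior of $\Omega$. On this set $|p/p(x_t)-1|\le\omega$, where $\omega\to0$ as $\kappa\to0$.

Fix an inner node, and let $L_t$ be an affine function supporting $g$ at $x_t$. Let $G\ge0$ be $g-L_t$ expressed in the coordinates $z$. For $Z$ uniform on the unit ball, define

$$h_t=2^{K+1}EG(Z),\qquad \bar D_t=E\big[G(Z)\{ZZ^T-I/(K+2)\}\big].$$

By symmetry of the ball, $\bar D_t$ is the population version of (4) under the uniform distribution. Since $|L_t|\le3\Gamma$ on $x_t+E_t$, we have $h_t\le\bar u:=2^{K+3}\Gamma$.

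**Lemma 2.** *The following hold with constants depending only on $K$.*

(i) *$G\le h_t/2$ on $\{|z|\le1/2\}$. Hence $E_t/2\subset M(x_t,u)$ for all positive $u\ge h_t$.*

(ii) *$ch_t\le\operatorname{tr}\bar D_t\le h_t$.*

(iii) *There is a matrix $H$, differing from $\bar D_t$ by a multiple of $I$, such that $\operatorname{tr}H\ge ch_t$ and $|Hz|\le Ch_t$ whenever $A_tz\in M(x_t,h_t)$.*

*Proof.* (i) By convexity, $G(z)$ is at most its average over the ball of radius $1/2$ about $z$. That average is at most $2^KEG(Z)$.

(ii) The upper bound is clear. Let $m(\rho)$ be the average of $G$ on the sphere of radius $\rho$. It is convex with $m(0)=0$, so $m(\rho)/\rho$ is nondecreasing. Apply Chebyshev's association inequality to $m(\rho)/\rho$ and $\rho^2$, under the density proportional to $\rho^K$ on $[0,1]$. This gives

$$E\{G(Z)|Z|^2\}\ge\frac{K+1}{K+3}\,EG(Z).$$

The lower bound follows because $(K+1)/(K+3)>K/(K+2)$.

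(iii) Put $H=E[G(Z)\{ZZ^T-(1-|Z|^2)I/2\}]$. Then $\operatorname{tr}H=\frac12(K+2)\operatorname{tr}\bar D_t$. Since $G$ is Lipschitz on the ball, integration by parts gives

$$H=\tfrac12E\{(1-|Z|^2)\,Z\,\nabla G(Z)^T\}.$$

If $A_tz\in M(x_t,h_t)$, then $G(\pm z)\le h_t$. The subgradient inequality at $Z$ yields

$$|z^T\nabla G(Z)|\le h_t+Z^T\nabla G(Z).$$

Hence $|Hz|\le h_t/2+\operatorname{tr}H\le Ch_t$. ∎

Note that the vector $z$ in (iii) may be arbitrarily long.

**Lemma 3.** *For $a_0$ large and $\kappa_0$ small, there is an event of probability at least $1-1/n$ on which every inner node with $|P_t|>\lambda$ has a unique fit and satisfies*

$$\|D_t-\bar D_t\|\le C_0(a_0^{-1/2}w_t+\omega h_t),\qquad \sup_{x_t+E_t}|\hat g_t-L_t|\le C_0(w_t+h_t).$$

*The constant $C_0$ does not depend on $a_0$ or $\kappa$.*

*Proof.* Consider an affine map $z(x)$ for which $\mathcal E=\{|z|\le1\}$ lies in $\Omega$ and $|\mathcal E|\ge\log n/n$. Let $\phi$ be a monomial of degree at most 3, and let $U_i$ be either 1 or $Y_i$. By Bernstein's inequality,

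$$\Big|n^{-1}\sum_{X_i\in\mathcal E}U_i\phi(z_i)-E\{U\phi(z(X))I(X\in\mathcal E)\}\Big|\le C\Big(\frac{|\mathcal E|\log n}{n}\Big)^{1/2} \tag{6}$$

except with probability $n^{-b}$, where $b$ can be made as large as we wish by increasing $C$.

The coefficients of these maps are $O(n)$. So polynomially many of them approximate all the others to within $n^{-2}$, uniformly on $\Omega$. The ellipsoid of a map and that of its approximant $z'$ differ only within the shell $\{||z'|-1|\le n^{-2}\}$, which has volume $O(n^{-2})$. By Bernstein's inequality again, $\sum(1+|Y_i|)$ is $O(\log n)$ over each shell and $O(n)$ over the whole sample, with exceptional probabilities of the same form. Passing to the approximant thus changes the left side of (6) by $O(\log n/n)$. A union bound gives (6) for all the maps at once, with probability at least $1-1/n$.

Now take $\mathcal E=x_t+E_t$, containing $N$ cases, and put $s=a_0^{-1/2}w_t\le a_0^{-1/2}$. As a function of $z$, $L_t$ has bounded coefficients. So (6) gives

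$$N^{-1}\sum\phi(z_i)=E\phi(Z)+O(s+\omega)\qquad(\deg\phi\le3),$$

$$N^{-1}\sum\{Y_i-L_t(X_i)\}\phi(z_i)=E\{G(Z)\phi(Z)\}+O(s+\omega h_t)\qquad(\deg\phi\le2).$$

For small $s+\omega$, the Gram matrix of $(1,z)$ has a bounded inverse. The coefficients of $\hat g_t-L_t$ are then within $O(s+\omega h_t)$ of those of the linear projection of $G$, and the latter are $O(h_t)$. This proves the second bound. Substitution in (4) proves the first. ∎

From now on we work on this event.

### A.3. The windows, and the proof of Theorem 1

**Lemma 4.** *For $a_0$ large and $\kappa_0$ small, the following hold for each inner node $t$.*

(i) *If $t$ is refined, then $h_t\ge w_t/4$. If $t$ is terminal, then $h_t\le Cw_t$.*

(ii) *If $y\in t$, and $u\le h_s$ for every proper ancestor $s$ of $t$, then $M(y,u)\subset CP_t$.*

*Proof.* (i) If $|P_t|\le\lambda$, then $w_t\ge1$ while $h_t\le\bar u$. Otherwise, combine the stopping rule with Lemma 2(ii) and Lemma 3.

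(ii) Let $v\in M(y,u)$ and let $s$ be a proper ancestor of $t$. By (i) and Lemma 3, $\|D_s-\bar D_s\|\le\xi h_s$, where $\xi=C_0(4a_0^{-1/2}+\omega)$ is as small as we please. The vector $\theta$ chosen at $s$ is a leading eigenvector of $H+D_s-\bar D_s$. Its eigenvalue $\mu$ satisfies

$$\mu\ge K^{-1}\operatorname{tr}H-\xi h_s\ge ch_s .$$

Since $y\in x_s+E_s/4$, Lemmas 2(i) and 1 give $v\in5M(x_s,h_s)$. With $z=A_s^{-1}v$, Lemma 2(iii) yields

$$\mu|\theta^Tz|=|\theta^T(H+D_s-\bar D_s)z|\le Ch_s+\xi h_s|z|.$$

From $4P_s\subset E_s\subset4KP_s$ we have $|z|\le\|v\|_{P_s}$ and $|\ell_s(v)|\le4K|\theta^Tz|$. So for small $\xi$,

$$|\ell_s(v)|\le C_1+\tfrac14\|v\|_{P_s}.$$

The next window therefore satisfies

$$\|v\|_{P'}=\max\{\|v\|_{P_s},\,2|\ell_s(v)|\}\le\max\{\|v\|_{P_s},\,4C_1\}.$$

At the root, the norm of $v$ is at most $C/\kappa$, because $|v_k|\le\min(y_k,1-y_k)$. Induction along the branch gives $\|v\|_{P_t}\le\max(C/\kappa,4C_1)$. ∎

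*Proof of Theorem 1.* It suffices to prove the bound for $\hat g_t$ at every interior point $y\in x_t+E_t/3$, for each terminal $t$. Both estimates at $y$ are convex combinations of such pieces.

If $t$ is a boundary root, then $y$ is within $C/n$ of the boundary. So $|M(y,u)|\le C/n$ for all $u$, and $r(y)\ge c$. The bound follows from $|g(y)|\le\Gamma$ and from $|v^T\nabla g(y)|\le2\Gamma$, which holds whenever $y\pm v\in\Omega$.

Now let $t$ be inner, and let $s$ be a proper ancestor. Lemmas 1 and 2(i) give $P_s\subset3M(x_t,h_s)$. Hence $h_s^2|M(x_t,h_s)|\ge cw_s^2|P_s|=c\lambda$, and so $h_s\ge cr(x_t)$. Lemma 4(ii) and (5) now give

$$M(x_t,r(x_t))\subset CP_t,\qquad\text{whence}\qquad w_t\le Cr(x_t).$$

Put $u=\max(h_t,w_t)$, so that $u\asymp w_t$ by Lemma 4(i). Since $P_t\subset E_t/2\subset M(x_t,u)$, we also have $r(x_t)\le u$. Thus $u\asymp r(x_t)$ and $M(x_t,u)\asymp P_t$. By Lemma 1, $M(y,u)\asymp P_t$ as well. It follows that

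$$r(y)\asymp w_t,\qquad M(y,r(y))\asymp E_t. \tag{7}$$

On $x_t+E_t/2$ we have $|\hat g_t-g|\le C\min(w_t,1)$. This follows from Lemmas 2(i) and 3 if $w_t<1$, and from $|g|\le\Gamma$ otherwise. The set $x_t+E_t/2$ contains $y+E_t/6$, and $g-\hat g_t$ is convex. So the subgradient inequality gives

$$|v^T\{\nabla g(y)-\nabla\hat g_t\}|\le C\min(w_t,1),\qquad v\in E_t/6.$$

Together with (7), this proves the theorem. ∎

### A.4. A counting lemma

Fix $\Lambda\ge1$. Let $B_0,B_1,\dots$ be symmetric convex bodies in $\mathbb R^d$ with $B_j/2\subset B_{j+1}\subset B_j$. A *$\Lambda$-tree* is a finite rooted tree in which each node carries a convex body $t\subset\mathbb R^d$ and an integer *time* $j(t)\ge0$, subject to three rules.

- **(T1)** Times do not decrease along a branch, and at most $\Lambda$ nodes of a branch have the same time.
- **(T2)** $s-t\subset\Lambda B_j$ whenever $j(s)\ge j$ and $j(t)\ge j$.
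- **(T3)** A node with children either has a single child with the same body, or is cut at the midpoint of the range of a linear function $\ell$. In the second case, the range of $\ell$ on $t$ has length 1, $|\ell|\le\Lambda$ on $B_{j(t)}$, and the children are one or both of the two pieces.

Let $F_d(J)$ be the largest number of nodes with time less than $J$, over all $\Lambda$-trees of dimension at most $d$ and all sequences $(B_j)$. By (T1), $F_d(J)\le2^{\Lambda J}$.

**Lemma 5.** *For every $\delta>0$, $F_d(J)\le C(d,\Lambda,\delta)e^{\delta J}$.*

*Proof.* We use induction on $d$. In dimension 0 no cut is possible, so $F_0(J)\le\Lambda J$.

*Step 1: a thin root behaves as in a lower dimension.* Fix $J$. We claim that there is $\rho>0$ such that a $\Lambda$-tree in $\mathbb R^d$ whose root has volume at most $\rho|B_0|$ has at most $F_{d-1}(J)$ nodes with time less than $J$.

Suppose not. Then there is a sequence of trees with all times less than $J$, with more than $F_{d-1}(J)$ nodes, and with volume ratios tending to 0. Only finitely many combinatorial types are possible. So we may assume that the trees agree in their shape, their times and their choices in (T3).

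By John's theorem we may apply affine maps so that each root contains the unit ball and lies in the ball of radius $d$. Rule (T2) then gives $\|v\|_{B_j}\le2^j\Lambda|v|$. Each child contains a half-scale copy of its parent, so every body contains a ball of radius $2^{-\Lambda J}$.

Along a subsequence, the bodies converge to convex bodies, the linear functions converge, and the norms $\|\cdot\|_{B_j}$ converge locally uniformly to seminorms. Rules (T2) and (T3), written in terms of these seminorms, hold in the limit. In particular, the pieces converge to the pieces of the limit, because each limiting cut passes through the interior of its body.

Since $|B_0|\to\infty$, the first limiting seminorm has a null space $V\ne\{0\}$. All the limiting seminorms are equivalent, so they share this null space. By (T3), every limiting linear function vanishes on $V$. Projection onto $\mathbb R^d/V$ therefore gives a $\Lambda$-tree of smaller dimension with the same number of nodes. This is a contradiction.

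*Step 2: few nodes are not thin.* By induction we can fix $J$ with $2+F_{d-1}(J)\le e^{\delta J}$. Take $\rho$ from Step 1. Call a node an *entry of stage $i$* if it is the first on its branch with time at least $iJ$. Let $n_i$ be the number of these entries, and let $m_i$ be the number of nodes with time in $[iJ,(i+1)J)$.

The entries of stage $i$ have disjoint interiors and, by (T2), lie in one translate of $\Lambda B_{iJ}$. So at most $\Lambda^d/\rho$ of them have volume greater than $\rho|B_{iJ}|$. Each entry is the root of a $\Lambda$-tree once time is shifted by $iJ$. Step 1 therefore gives

$$m_i\le F_{d-1}(J)\,n_i+2^{\Lambda J}\Lambda^d/\rho .$$

Also $n_0=1$, and $n_{i+1}\le n_i+m_i$ because each node has at most two children. Hence $m_i\le C\{2+F_{d-1}(J)\}^i\le Ce^{\delta iJ}$. Summing over the stages completes the proof. ∎

### A.5. Exponential tilting, and the proof of Theorem 3

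A log-concave density $f$ on $\mathbb R^K$ with mean 0 and covariance $I$ is at most $C$ everywhere and at least $c$ on $\{|z|\le1/9\}$, with constants depending only on $K$ (Lovász and Vempala (2007, Theorem 5.14)). It follows that $f(z)\le Ce^{-c|z|}$. Indeed, if $f(z)\ge f(0)/e$, then $f\ge c/e$ on the convex hull of $z$ and that ball. This bounds $|z|$, and log-concavity along rays gives the decay.

Fix $u>0$. Consider the densities on $\Omega$ proportional to $\exp\{\eta^Ty-g(y)/u\}$, for $\eta\in\mathbb R^K$. As for any such exponential family, the map from $\eta$ to the mean is a diffeomorphism onto the interior of $\Omega$, and its derivative is the covariance matrix $\Sigma$. The use of this change of variables below is borrowed from Klartag (2006).

Let $f$ be the member with mean $x$. The second differences of $-\log f$ are those of $g/u$. So the bounds just quoted and (5) give

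$$\Sigma^{1/2}\{|z|\le1\}\subset CM(x,u),\qquad f\le Cf(x),\qquad \frac1{f(x)}\asymp(\det\Sigma)^{1/2}\le C|M(x,u)|. \tag{8}$$

*Proof of Theorem 3.* Take $u=c_1r$ with $c_1\le1$. Choose a linear function $\phi$ with $|\phi|\le1$ on $M(x,u)$ and $\phi(v)=\|v\|_{M(x,u)}\ge\|v\|_{M(x,r)}$. Put

$$L_\pm(y)=g(x)+u\{1+\eta^T(y-x)\pm c_2\phi(y-x)\}.$$

Then $L_\pm-g=u\log q_\pm$, where

$$q_\pm(y)=\exp\{1\pm c_2\phi(y-x)\}\,f(y)/f(x).$$

For small $c_2$, the exponential decay of $f$ and (8) give $q_\pm\le C$ and $\int q_\pm\le C|M(x,u)|$. Since $(\log q)_+^2\le q$, for small $c_1$ we have

$$\int(L_\pm-g)_+^2\le Cu^2|M(x,u)|\le Cc_1^2\lambda\le\lambda .$$

Both functions $\max(g,L_\pm)$ are convex, lie between $g$ and $g+Cu$, and exceed $g$ by $u$ at $x$. They are affine near $x$, and their derivatives along $v$ differ by $2c_2u\phi(v)$. So one of them serves as $g_1$. ∎

### A.6. Proof of Theorem 2

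Put $Q=\int_\Omega\min\{r(x),1\}^2dx$. Since $|M(x,u)|\le1$, we have $Q\ge\lambda$.

**Lemma 6.** *$Q\le C\lambda^{4/(K+4)}$ and $Q\le C\{\log(e/\lambda)\}^KR(g,\lambda)$.*

*Proof.* Divide $(0,1)$ into the intervals $[2^{-j-1},2^{-j}]$, $j\ge1$, and their reflections about $1/2$. Let $W$ be a product of $K$ such intervals, and fix $u\le1$.

For $x\in W$, the inequality $f\le Cf(x)$ gives $\eta^T(y-x)\le C/u$ for all $y\in\Omega$. So $\eta$ lies in a box of volume $Cu^{-K}/|W|$. If also $r(x)>u$, then $|M(x,u)|<\lambda/u^2$, and (8) gives $\det\Sigma\le C\lambda^2u^{-4}$. Changing variables from $x$ to $\eta$ yields

$$|\{x\in W:r(x)>u\}|\le\min\{|W|,\ C\lambda^2u^{-K-4}/|W|\}.$$

Integrating against $2u\,du$ bounds the contribution of $W$ to $Q$ by $C\lambda^{4/(K+4)}|W|^{K/(K+4)}$. The sum over $W$ converges, which proves the first bound.

For the second, let $S\subset\Omega$ be a simplex and let $F=g-L$ attain $\Delta(S)$. For $y$ interior to $S$, put

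$$B=(S-y)\cap(y-S),\qquad m=\{\Delta(S)/|B|\}^{1/2}.$$

The average of $|F|$ on $y+B$ is at most $m$. As in Lemma 2(i), $F\le2^Km$ on $y+B/2$. Averaging the inequality $2F(x)\le F(y)+F(2x-y)$ over $x\in y+B/4$ gives $F(y)\ge-Cm$. Thus $B/2\subset M(y,u)$ for all $u\ge Cm$. It follows that $r(y)^2\le C\{\Delta(S)+\lambda\}/|B|$. So for $0<\alpha\le1$,

$$\min\{r(y),1\}^2\le C\{\Delta(S)+\lambda\}\min(|B|^{-1},\lambda^{-1})\le C\{\Delta(S)+\lambda\}\lambda^{-\alpha}|B|^{\alpha-1}.$$

The remaining calculation is classical (cf. Bárány and Larman (1988)). Let $b_0,\dots,b_K$ be the barycentric coordinates of $y$, with $b_0$ the largest. Changing each $b_i$, $i\ge1$, by at most $b_i/(K+1)$ keeps the point in $S$. Hence $|B|\ge c|S|\prod b_i$, and Dirichlet's integral gives $\int_S|B|^{\alpha-1}dy\le C\alpha^{-K}$. Take $\alpha=1/\log(e/\lambda)$ and sum over $S$. ∎

The bound on the integrated error follows from Theorem 1 and Lemma 6. It remains to bound the size and the running time.

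*Overlap.* For a refined node $s$, let $u_s$ be the smallest value of $h$ on the branch from its root to $s$, inclusive. Let $s^*$ be a node attaining this minimum, and put $Z_s=x_s+P_s/3$.

Fix a point $y$ and a root. Consider the refined nodes $t$ of that root's tree for which $y\in Z_t$, together with their ancestors. For each node $s$ in this subtree, both $y$ and $x_s$ lie in

$$x_{s^*}+\tfrac43P_{s^*}\subset x_{s^*}+\tfrac23M(x_{s^*},u_s).$$

By Lemma 1, $M(y,u_s)\asymp M(x_{s^*},u_s)\asymp M(x_s,u_s)$. The second of these sets contains $P_s$. The third is contained in $CP_s$, by Lemma 4(ii). Hence

$$P_s\asymp M(y,u_s). \tag{9}$$

Set $B_j=M(y,2^{-j}\bar u)$ and $j(s)=\lfloor\log_2(\bar u/u_s)\rfloor$, so that $P_s\asymp B_{j(s)}$. The subtree is then a $\Lambda$-tree for a constant $\Lambda$:

- (T1) holds because $u_s$ does not increase along a branch and window volumes decrease geometrically.
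- (T2) holds because $s-y\subset\frac43P_s$.
- (T3) holds because $|\ell_s|\le1$ on $P_s$, and a cell is cut only if the range of $\ell_s$ on it exceeds $1/2$.

By Lemma 4(i), $u_s\ge c\sqrt\lambda$, so all times are $O(\log n)$. Apply Lemma 5 and sum over the $O(\log^Kn)$ roots. For every $y$ and every $\delta>0$ we obtain

$$\#\{t\text{ refined}:\ y\in Z_t\}\le C_\delta n^\delta. \tag{10}$$

*Size.* Let $t$ be refined and $y\in Z_t$. Applying (9) to $t$ and $t^*$ gives $|P_t|\asymp|P_{t^*}|$. So $u_t\ge w_{t^*}/4\ge cw_t$. By (5) and (9),

$$w_t^2|M(y,w_t)|\le Cw_t^2|P_t|=C\lambda,$$

and therefore $r(y)\ge cw_t$. Since $w_t<1$,

$$\lambda=w_t^2|P_t|\le C\int_{Z_t}\min\{r(y),1\}^2dy .$$

Summing over $t$ and using (10) shows that there are at most $C_\delta n^\delta Q/\lambda$ refined nodes. Every other node is a root or a child of a refined node, and $Q\ge\lambda$. Hence $\lambda|T|\le C_\delta n^\delta Q$. Since $\delta$ is arbitrary, Lemma 6 gives the stated bound.

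*Time.* At each node with $|P_t|>\lambda$, keep a list of the cases in $x_t+(K+1)E_t$ that belong to the list of its parent. At a root, select from the whole sample. For every descendant $s$ of $t$,

$$x_s+E_s\subset x_t+(4K+1)P_t\subset x_t+(K+1)E_t,$$

so no required case is lost. By (6), the list at $t$ has at most $Cn|P_t|$ members. Integrating (10) over $y$ gives $\sum|P_t|\le C_\delta n^\delta$, where the sum is over refined nodes. All lists and fits therefore take $O(n^{1+\delta})$ operations.

Each cell and window has $O(\log n)$ facets. Its volume, centroid, inertia ellipsoid and linear ranges can thus be found by triangulation in polylogarithmic time. There are at most $C_\delta n^\delta/\lambda\le C_\delta n^{1+\delta}$ nodes. Since $\delta$ is arbitrary, the proof is complete. ∎
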